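# On the worst-case complexity of variable metric and nonlinear stepsize control algorithms for convex optimization without bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grapiglia, Yuan and Yuan [Optim. Methods Softw. 31 (2016), pp. 591–604] obtained an $\mathcal O(\epsilon^{-1})$ iteration bound for a class of Nonlinear Stepsize Control (NSC) algorithms. On convex problems, this bound presupposes that the iterates stay within a bounded distance of the solution set. We assume only that the objective is convex, has an $L$-Lipschitz gradient and has a minimizer.

For the iteration $x_{k+1}=x_k-H_k^{-1}\nabla f(x_k)$, with arbitrary symmetric $H_k$ whose spectra lie in $[\mu,\kappa\mu]$, $\mu>L/2$, $\kappa>1$, the worst-case error in $f$ has exact order $k^{-2\sqrt\kappa/(1+\kappa)}$. Equivalently, relative gradient errors of size $\sigma\in(0,1)$ slow the gradient method with a stable constant stepsize from $k^{-1}$ to exactly $k^{-\sqrt{1-\sigma^2}}$. We also find the sharp exponent under angle and Armijo conditions, for steps comparable in length to the gradient. These bounds are dimension-free, and the examples attaining them use a dimension that grows with the number of iterations.

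For NSC algorithms of trust-region type with bounded Hessian approximations, we prove a polynomial bound when the radius is the gradient norm times a capped adaptive factor. With a smaller power of the gradient norm, or without the cap, no bound exists: the trust-region Newton method can stall above the minimum value of a smooth convex function of two variables.

**Keywords:** worst-case complexity; trust-region methods; variable metric methods; inexact gradients; convex optimization

**AMS Subject Classification:** 90C25; 90C60; 65K05; 49M15

## 1. Introduction

This paper concerns descent methods for the problem

$$\min_{x\in\mathbb R^n}f(x) \tag{1}$$

under the following assumption.

**A1** $f$ is convex, $\nabla f$ is Lipschitz continuous with constant $L$, and $f$ attains its minimum $f_*$ at some point $x_*$.

Given iterates $x_1,x_2,\dots$, we write

$$g_k=\nabla f(x_k),\qquad D_k=f(x_k)-f_*,\qquad R=\|x_1-x_*\|.$$

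The question is how many iterations may be needed to obtain $D_k\le\epsilon$.

For the gradient method with stepsize $1/L$ the answer is $\mathcal O(LR^2/\epsilon)$, because the distance to $x_*$ never increases [13]. This monotonicity is lost when the steps deviate from the negative gradient. The usual remedy is to assume a bound on the distance from all iterates to the solution set, most often through the diameter of the initial level set. This is done by Nesterov and Polyak [14] and Cartis *et al.* [3] for cubic regularization, by Dodangeh and Vicente [7] for direct search, and recently by Rieussec and Bastin [16] for trust-region methods. Under A1 that diameter may be infinite, and when finite it is not controlled by $L$ and $R$.

For variable metric methods the assumption can be avoided if consecutive metrics satisfy a summability condition, as in Combettes and Vũ [4]. For gradients with relative errors, linear rates are known under strong convexity [5,15], and Vernimmen and Glineur [20] bound the gradient norm in the convex case. However, a sequence along which the gradient of a convex function tends to zero need not be minimizing [1,18]. To our knowledge, the worst-case order of $D_k$ in terms of $L$ and $R$ has not been determined for arbitrary bounded metrics or for relative errors.

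The same question arises for the NSC framework of Toint [19]. We state it with all stationarity measures equal to the gradient norm.

**Algorithm 1** (NSC algorithm of trust-region type)

*Step 0.* Choose $x_1$, $H_1$, $\delta_1>0$, $\alpha\in(0,1]$, $\beta\in[0,1]$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$, $0<\eta_1\le\eta_2<1$, $\kappa_m>0$, $\kappa_s\ge1$ and $\kappa_c\in(0,1)$. Put $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise let $\Delta_k=\delta_k^\alpha\|g_k\|^\beta$, and find a model $m_k$ and a step $s_k$ with

$$m_k(x_k)=f(x_k),\qquad f(x_k+s)-m_k(x_k+s)\le\kappa_m\|s\|^2\quad\text{for all }s, \tag{2}$$

$$\|s_k\|\le\kappa_s\Delta_k, \tag{3}$$

$$m_k(x_k)-m_k(x_k+s_k)\ge\kappa_c\|g_k\|\min\left\{\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\right\}. \tag{4}$$

*Step 2.* Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[m_k(x_k)-m_k(x_k+s_k)]$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Take

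$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_2\delta_k,\gamma_3\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_4\delta_k],&\rho_k\ge\eta_2.\end{cases} \tag{5}$$

*Step 3.* Choose $H_{k+1}$, increase $k$ by one and return to Step 1.

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. The classical trust-region method has $(\alpha,\beta)=(1,0)$, and the method of Fan and Yuan [8] has $(\alpha,\beta)=(1,1)$.

*Remark 1.* In [10,19], inequality (3) is required only when $\delta_k\le\kappa_\delta\|g_k\|$. We take $\kappa_\delta=+\infty$, as trust-region methods allow. The upper bound in Theorem 3.3 needs this restriction. Our negative results apply a fortiori to the larger framework.

Two further conditions will be used.

**A2** $\|H_k\|\le\kappa_H$ for all $k$.

**A3** $\delta_k\le\bar\delta$ for all $k$.

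Rule (5) always permits A3 to be enforced. The starting point of our work is the following result of Grapiglia *et al.*; see also Garmanjani [9] for the gradient norm.

**Theorem 1.1** (Theorem 3.1 in [10]). *Suppose that A2 holds, $\nabla f$ is bounded and $\alpha+\beta=1$. If $D_k\le\kappa_g\|g_k\|$ for some constant $\kappa_g$ and all $k$, then Algorithm 1 reaches $D_k\le\epsilon$ within $\mathcal O(\epsilon^{-1})$ iterations.*

Convexity gives $D_k\le\|x_k-x_*\|\,\|g_k\|$, so the theorem covers convex objectives when the iterates are bounded. We show that A1 alone leads to a different theory.

- The constants of a descent method move into the *exponent* of its complexity. We compute this exponent under angle and decrease conditions (Theorems 2.2 and 2.4).
- For variable metrics of condition number $\kappa$, the exponent is exactly $(1+\kappa)/(2\sqrt\kappa)$ throughout the stable range of stepsizes (Theorem 3.2). For $\kappa=100$, the dimension-free complexity has order $\epsilon^{-5.05}$.
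- Under A1–A3, Algorithm 1 is guaranteed to give $D_k\to0$ if and only if $\beta=1$ (Theorems 3.3 and 4.1). Since $\alpha>0$, all the powers in Theorem 1.1 lie on the failing side.

Section 2 treats general descent sequences. Section 3 deals with variable metric methods and with Algorithm 1 for $\beta=1$. Section 4 contains the examples of failure, and Section 5 concludes.

## 2. Worst-case complexity analysis: General case

In this section $s_k=x_{k+1}-x_k$, and $\mathbb R^n$ may be replaced by any real Hilbert space. We shall use the standard consequence of A1 [13, Theorem 2.1.5]

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2, \tag{6}$$

together with $\|g_k\|^2\le2LD_k$ and $D_1\le LR^2/2$.

For constants $0<b\le c\le1$ and $0<\tau_-\le\tau_+$, consider the conditions:

**B1** $-\langle g_k,s_k\rangle\ge c\,\|g_k\|\|s_k\|$.

**B2** $D_k-D_{k+1}\ge b\,\|g_k\|\|s_k\|$.

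**B3** $\tau_-\|g_k\|\le\|s_k\|\le\tau_+\|g_k\|$.

Condition B1 and the Armijo condition $D_k-D_{k+1}\ge-\eta\langle g_k,s_k\rangle$ imply B2 with $b=\eta c$. By convexity, B2 alone implies B1 with $c=b$.

The upper bounds charge any growth of the distance to a decrease of the error. Arguments of this kind were used by DeVore and Temlyakov [6] for greedy approximation and by Mukherjee *et al.* [12] for AdaBoost. We need the following form.

**Lemma 2.1.** *Let $q\ge0$ and $V_1\ge\dots\ge V_{N+1}>0$.*

*(a) If $r_k,e_k\ge0$ and $r_{k+1}\le\big(1+q\frac{V_k-V_{k+1}}{V_k}\big)r_k+e_k$ for $k\le N$, then $V_k^qr_k\le V_1^q\big(r_1+\sum_{j\le N}e_j\big)$ for $k\le N+1$.*

*(b) If $A>0$ and $V_k-V_{k+1}\ge V_k^{2+q}/A$ for $k\le N$, then $N\le AV_{N+1}^{-1-q}$.*

*Proof.* Put $u=1-V_{k+1}/V_k$. As $(1-u)^q(1+qu)\le1$, we have $V_{k+1}^qr_{k+1}\le V_k^qr_k+V_1^qe_k$, and (a) follows by summation. For (b), convexity of $t\mapsto t^{-1-q}$ gives

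$$V_{k+1}^{-1-q}-V_k^{-1-q}\ge(1+q)V_k^{-2-q}(V_k-V_{k+1})\ge1/A,$$

and we sum again. ∎

**Theorem 2.2.** *Let A1 hold, let B1–B3 hold for $k\le N$, and put*

$$p=1+\frac{1-c}{b}.$$

*If $D_{N+1}>\epsilon>0$, then*

$$N\le\frac{R^2+\tau_+D_1/b}{b\,\tau_-\,\epsilon}\left(\frac{D_1}{\epsilon}\right)^{p-1}=\mathcal O(\epsilon^{-p}). \tag{7}$$

*Proof.* Let $q=p-1$ and $z_k=x_k-x_*$. Denote by $\hat g$ and $\hat s$ the unit vectors along $g_k$ and $s_k$. By B1,

$$4\langle z_k,\hat g\rangle\langle z_k,\hat s\rangle\le\langle z_k,\hat g+\hat s\rangle^2\le2(1-c)\|z_k\|^2.$$

Hence B2 gives $2\langle z_k,g_k\rangle\langle z_k,s_k\rangle\le q\|z_k\|^2(D_k-D_{k+1})$. Since $\langle z_k,g_k\rangle\ge D_k>0$,

$$\|z_{k+1}\|^2\le\Big(1+q\frac{D_k-D_{k+1}}{D_k}\Big)\|z_k\|^2+\|s_k\|^2.$$

By B2 and B3, $\sum_k\|s_k\|^2\le\tau_+D_1/b$. Lemma 2.1(a) yields $D_k^q\|z_k\|^2\le D_1^q(R^2+\tau_+D_1/b)$. Therefore

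$$D_k-D_{k+1}\ge b\tau_-\|g_k\|^2\ge\frac{b\tau_-D_k^2}{\|z_k\|^2}\ge\frac{b\tau_-D_k^{2+q}}{D_1^q(R^2+\tau_+D_1/b)},$$

and (7) follows from Lemma 2.1(b). ∎

All our lower bounds on exponents come from the next lemma. Its iterates follow an outward spiral that keeps turning into new dimensions.

**Lemma 2.3.** *Let $c\in(0,1)$, $\tau>0$ and $K\ge0$. There are a function $f$ on $\ell^2$ satisfying A1 with $L=1$ and $x_*=0$, a point $x_1$, and a constant $C>0$ with the following property. For any numbers $\tau_k\in(0,\tau]$, some sequence starting at $x_1$ satisfies, for all $k$,*

$$\|s_k\|=\tau_k\|g_k\|,\qquad\|g_{k+1}\|\le\|g_k\|\le1, \tag{8}$$

$$-\langle g_k,s_k\rangle\ge\big(c\|g_k\|+K\|g_{k+1}-g_k\|\big)\|s_k\|, \tag{9}$$

$$D_k\ge Ck^{-c},\qquad\|g_k\|\ge Ck^{-(1+c)/2}. \tag{10}$$

*Proof.* We first construct $f$. The smooth curve $u(t)=e^{-t^2/2}\big(t^i/\sqrt{i!}\big)_{i\ge0}$ in $\ell^2$ satisfies

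$$\langle u(s),u(t)\rangle=e^{-(t-s)^2/2},\qquad\langle u'(s),u(t)\rangle=(t-s)e^{-(t-s)^2/2}.$$

Thus $u(t)$ and $u'(t)$ are orthonormal, and every derivative of $u$ has constant norm. Let $\varphi=\frac12\arccos c$ and $a=\tan\varphi\in(0,1)$, so that $c=(1-a^2)/(1+a^2)$. Define

$$v(t)=e^{-t/a}\big(\sin\varphi\;u(t)-\cos\varphi\;u'(t)\big).$$

From $1-x\le e^{-x}$ we obtain, for all $s$ and $t$,

$$\langle v(s),u(t)\rangle=\sin\varphi\;e^{-s/a}\Big(1-\frac{t-s}{a}\Big)e^{-(t-s)^2/2}\le\sin\varphi\;e^{-t/a}=\langle v(t),u(t)\rangle. \tag{11}$$

Let $G$ be the closed convex hull of $\{0\}\cup\{v(t):t\ge0\}$, and put

$$f(x)=\max_{y\in G}\left\{\langle y,x\rangle-\tfrac12\|y\|^2\right\}.$$

This function is convex and its gradient is the projection onto $G$. Also $f\ge0=f(0)$, so A1 holds with $L=1$. By (11), $u(t)$ is an outer normal to $G$ at $v(t)$. Consequently, for $r,t\ge0$,

$$\nabla f\big(v(t)+ru(t)\big)=v(t),\qquad f\big(v(t)+ru(t)\big)\ge r\sin\varphi\;e^{-t/a}. \tag{12}$$

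Next we define a curve that will carry the iterates. For a constant $M>0$ to be fixed below, let

$$w(t)=e^{-(a+1/a)t},\qquad r(t)=e^{at+Mw(t)},\qquad X(t)=v(t)+r(t)u(t).$$

Then $\|v\|=we^{at}\le wr$ and $r'=\tilde ar$, where $\tilde a(t)=a-(a+1/a)Mw(t)$. We work on $t\ge t_1$, with $t_1\ge0$ so large that $\tilde a\ge0$ and $2\tau w\le1$ there. Then $0\le\tilde a\le1$ and $0\le\tilde a'\le2$. In what follows, the constants in $\mathcal O(\cdot)$ depend on $c$ and $\tau$, but not on $M$ or $t_1$.

We have $X'=r\,(\tilde au+u'+\mathcal O(w))$ and $X''=\mathcal O(r)$. Hence, for $0<d\le2\tau w(t)$,

$$\begin{aligned}X(t+d)-X(t)&=d\,r(t)\big[\tilde a(t)u(t)+u'(t)+\mathcal O(w(t))\big],\\ \|v(t+d)-v(t)\|&=\mathcal O(w(t))\,\|v(t)\|.\end{aligned} \tag{13}$$

For large $t_1$ the bracket has norm greater than $1/2$. So $\|X(t+d)-X(t)\|>\tau\|v(t)\|$ when $d=2\tau w(t)$. Given $t_k$, write $w_k=w(t_k)$ and use continuity to choose $t_{k+1}\in(t_k,t_k+2\tau w_k)$ with

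$$\|X(t_{k+1})-X(t_k)\|=\tau_k\|v(t_k)\|.$$

Put $x_k=X(t_k)$. By (12), $g_k=v(t_k)$, and (8) follows.

The angle between $-v$ and $\tilde au+u'$ is $\varphi+\arctan\tilde a$. It lies in $[\varphi,2\varphi-Mw]$, because

$$\arctan a-\arctan\tilde a\ge\frac{a-\tilde a}{1+a^2}\ge Mw.$$

Its cosine is therefore at least $c+Mw\sin\varphi$. By (13), there is $C_1=C_1(c,\tau)>0$ such that

$$\frac{-\langle g_k,s_k\rangle}{\|g_k\|\|s_k\|}\ge c+(M\sin\varphi-C_1)w_k,\qquad\|g_{k+1}-g_k\|\le C_1w_k\|g_k\|.$$

The choice $M=(1+K)C_1/\sin\varphi$ gives (9).

Finally,

$$\frac1{w_{k+1}}-\frac1{w_k}\le\frac{e^{2\tau(a+1/a)w_k}-1}{w_k}=\mathcal O(1),$$

so $kw_k$ is bounded away from zero. By (12), $D_k\ge\sin\varphi\;e^{(a-1/a)t_k}=\sin\varphi\;w_k^c$. Moreover $\|g_k\|=e^{-t_k/a}=w_k^{(1+c)/2}$. This proves (10). ∎

*Remark 2.* The first $N$ steps can be reproduced in $\mathbb R^n$ with $n\le2N+2$. It suffices to restrict $f$ to the span of $x_1,g_1,\dots,x_{N+1},g_{N+1}$, which preserves A1, $L$, $R$, and the values and gradients at these iterates. Adding half the squared distance to a large ball then makes the level sets bounded, at the cost of doubling $L$. So bounded level sets do not help unless their size is allowed to enter the bound.

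We now show that the exponent in Theorem 2.2 is attained. Convexity gives

$$D_k-D_{k+1}\ge-\langle g_{k+1},s_k\rangle\ge-\langle g_k,s_k\rangle-\|g_{k+1}-g_k\|\|s_k\|. \tag{14}$$

Hence Lemma 2.3 with $K=1$ already settles the case $b=c$. For $b<c$ we add an oscillating coordinate.

**Theorem 2.4.** *Let $0<b\le c<1$ and $p=1+(1-c)/b$. There are a function on $\ell^2\times\mathbb R$ satisfying A1 with $L=1$, and a sequence satisfying B1–B3 with $\tau_-=2\sqrt{1+b-c}$ and $\tau_+=2$, such that $D_k\ge Ck^{-1/p}$ for some $C>0$ and all $k$. If $b<c$, the sequence also satisfies the Armijo condition with $\eta=b/c$.*

*Proof.* Put $\Lambda=1/(1+b-c)$, $\bar c=b\Lambda=1/p$ and $\omega=\sqrt{(c-b)\Lambda}$. Then

$$1+\omega^2=\Lambda,\qquad\bar c+\omega^2=c\Lambda.$$

Apply Lemma 2.3 with $\bar c$ in place of $c$ and $\tau_k=\tau=2$. Take $K=1$ if $b=c$, and $K=\omega^2+c/(c-b)$ otherwise. Write $G_k=\|g_k\|$, $E_k=\|g_{k+1}-g_k\|$ and $A_k=-\langle g_k,s_k\rangle$, so that

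$$A_k\ge2G_k(\bar cG_k+KE_k).$$

Consider $\tilde f(x,\zeta)=f(x)+\zeta^2/2$ and $\tilde x_k=(x_k,(-1)^k\omega G_k)$, and mark the associated quantities by tildes. The last coordinate of $\tilde s_k$ has modulus $\omega(G_k+G_{k+1})\le2\omega G_k$. Thus $\|\tilde g_k\|^2=\Lambda G_k^2$ and $2G_k\le\|\tilde s_k\|\le2\|\tilde g_k\|$. This gives B3 and $\|\tilde g_k\|\|\tilde s_k\|\le2\Lambda G_k^2$.

Conditions B1 and B2 now follow from

$$-\langle\tilde g_k,\tilde s_k\rangle=A_k+\omega^2G_k(G_k+G_{k+1})\ge A_k+\omega^2G_k(2G_k-E_k)\ge2c\Lambda G_k^2$$

and, using (14),

$$\tilde D_k-\tilde D_{k+1}\ge A_k-2G_kE_k\ge2b\Lambda G_k^2.$$

If $b<c$, then $(1-\eta)\bar c=\eta\omega^2$ and $(1-\eta)K\ge1$. Therefore

$$A_k-2G_kE_k\ge\eta(A_k+2\omega^2G_k^2)\ge-\eta\langle\tilde g_k,\tilde s_k\rangle,$$

which gives the Armijo condition. Finally, $\tilde D_k\ge D_k\ge Ck^{-1/p}$. ∎

In particular, for an angle bound $\theta\in(0,\pi/2)$, an Armijo constant $\eta\in(0,1)$ and steps satisfying B3, the best exponent depending only on $\theta$ and $\eta$ is $1+(\sec\theta-1)/\eta$.

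## 3. Worst-case complexity analysis: Particular cases

We begin with the variable metric iteration

$$x_{k+1}=x_k-H_k^{-1}g_k,\qquad\mu I\preceq H_k\preceq\kappa\mu I, \tag{15}$$

where $\mu>0$, $\kappa>1$ and the symmetric $H_k$ are otherwise arbitrary. Put $h=(1+\kappa)/(2\kappa\mu)$ and $\sigma=(\kappa-1)/(\kappa+1)$. The bounds on $H_k$ say that $\|H_k^{-1}-hI\|\le\sigma h$, and so

$$\|s_k+hg_k\|\le\sigma h\|g_k\|. \tag{16}$$

Conversely, any step satisfying (16) has the form (15). Indeed, a multiple of a reflection, of norm at most $\sigma h$, maps $g_k$ to $-s_k-hg_k$, and we add it to $hI$ to obtain $H_k^{-1}$.

Condition (16) describes the gradient method with stepsize $h$ and relative errors of size $\sigma$. The stability condition $hL(1+\sigma)<2$ is the same as $\mu>L/2$, and B1 holds with

$$c=\sqrt{1-\sigma^2}=\frac{2\sqrt\kappa}{1+\kappa}. \tag{17}$$

Theorem 2.2 gives an exponent larger than $1/c$ here, because a step realizes only part of its linear decrease. The next lemma removes this loss. It shows that a shifted sequence performs exact gradient steps, up to errors controlled by a Lyapunov function. The proof combines instances of (6), as is customary in performance estimation [17].

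**Lemma 3.1.** *Let A1 hold with $L=1$, and let (16) hold with $\sigma\in(0,1)$ and $0<h(1+\sigma)<2$. Put $\nu=hc$, $\lambda=h-\nu$, $\omega=2/(2-\nu)$ and*

$$V_k=D_k+(\omega-1)\|g_k\|^2,\qquad z_k=x_k-x_*-\omega\lambda g_k.$$

*Then $\omega>1$, $\omega^2\lambda\le1$, and*

$$z_{k+1}=z_k-\nu g_k+w_k\quad\text{with}\quad\|w_k\|^2\le2\lambda(V_k-V_{k+1}). \tag{18}$$

*Proof.* We have $0<\nu<2$ and $(2-\nu)^2-4\lambda=(2-h)^2-\sigma^2h^2>0$. This proves the assertions on $\omega$.

Let $y_k=g_{k+1}-g_k$ and $u_k=s_k+\nu g_k$. Squaring (16) gives $\|s_k\|^2+\nu^2\|g_k\|^2\le-2h\langle g_k,s_k\rangle$, that is,

$$\|u_k\|^2\le-2\lambda\langle g_k,s_k\rangle. \tag{19}$$

Applying (6) to $x_k$ and $x_{k+1}$ in both orders, we get

$$\begin{aligned}D_k-D_{k+1}&\ge-\langle g_k,s_k\rangle-\langle y_k,s_k\rangle+\tfrac12\|y_k\|^2,\\ D_{k+1}-D_k&\ge\langle g_k,s_k\rangle+\tfrac12\|y_k\|^2.\end{aligned}$$

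Adding these with weights $\omega$ and $\omega-1$ yields

$$D_k-D_{k+1}\ge-\langle g_k,s_k\rangle-\omega\langle y_k,s_k\rangle+(\omega-\tfrac12)\|y_k\|^2.$$

Since $s_k=u_k-\nu g_k$ and $\omega\nu/2=\omega-1$,

$$-\omega\langle y_k,s_k\rangle=-\omega\langle y_k,u_k\rangle+(\omega-1)\big(\|g_{k+1}\|^2-\|g_k\|^2-\|y_k\|^2\big).$$

Using (19) and then $\omega^2\lambda\le1$, we conclude that

$$V_k-V_{k+1}\ge\frac{\|u_k\|^2}{2\lambda}-\omega\langle y_k,u_k\rangle+\frac12\|y_k\|^2\ge\frac{\|u_k-\omega\lambda y_k\|^2}{2\lambda}.$$

This is (18) with $w_k=u_k-\omega\lambda y_k$. ∎

We can now determine the exact order of the worst-case error.

**Theorem 3.2.** *Let $\sigma\in(0,1)$, $0<hL(1+\sigma)<2$, and let $c$ be given by (17). There is a constant $C$, depending only on $hL$ and $\sigma$, such that the following hold.*

*(a) Under A1, every sequence satisfying (16), or equivalently (15), obeys*

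$$D_{k+1}\le C\,LR^2\,k^{-c}\qquad\text{for all }k\ge1.$$

*(b) For every $R>0$, there are a function on $\ell^2$ satisfying A1 and a sequence satisfying (16) such that*

$$D_{k+1}\ge C^{-1}LR^2\,k^{-c}\qquad\text{for all }k\ge1.$$

*The first $N$ steps can be realized in dimension at most $2N+2$. Part (b) remains true if $h$ in (16) is replaced by arbitrary stepsizes $h_k\in(0,h]$.*

*Proof.* Replacing $f$ by $f/L$ and $h$ by $hL$, we may assume $L=1$.

(a) By (16), $\|s_k\|\le h(1+\sigma)\|g_k\|$ and $-\langle g_k,s_k\rangle\ge h(1-\sigma)\|g_k\|^2$. By (15), also $-\langle g_k,s_k\rangle\ge\|s_k\|^2/(h(1+\sigma))$. Hence

$$D_k-D_{k+1}\ge-\langle g_k,s_k\rangle-\tfrac12\|s_k\|^2\ge a\|g_k\|^2, \tag{20}$$

where $a=h(1-\sigma)\big(1-h(1+\sigma)/2\big)>0$. In particular, $\sum_k\|g_k\|^2\le R^2/(2a)$ and $\|g_k\|^2\le2D_k\le R^2$. We may restrict attention to indices with $D_k>0$.

Use the notation of Lemma 3.1 and let $q=\lambda/\nu=1/c-1$. As $\omega\lambda\le1$, we have

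$$\|z_{k+1}-z_k\|\le2\|s_k\|\le4\|g_k\|,\qquad\langle g_k,z_k\rangle\ge D_k-\|g_k\|^2=V_k-\omega\|g_k\|^2.$$

Young's inequality and (18) give

$$2\langle w_k,z_k\rangle\le2\nu V_k+\frac{\|w_k\|^2\|z_k\|^2}{2\nu V_k}\le2\nu V_k+q\frac{V_k-V_{k+1}}{V_k}\|z_k\|^2.$$

When we expand $\|z_{k+1}\|^2$, the terms $2\nu V_k$ cancel and leave

$$\|z_{k+1}\|^2\le\Big(1+q\frac{V_k-V_{k+1}}{V_k}\Big)\|z_k\|^2+(16+2\nu\omega)\|g_k\|^2.$$

The sequence $V_k$ is non-increasing by (18), with $V_1\le\omega R^2$, and $\|z_1\|\le2R$. Lemma 2.1(a) therefore bounds $V_k^q\|z_k\|^2$ by a multiple of $R^{2+2q}$. Since $D_k\le V_k$, $D_k\le R^2$ and $\|x_k-x_*\|\le\|z_k\|+R$, we obtain

$$D_k^q\|x_k-x_*\|^2\le C_1R^{2+2q}$$

for some $C_1=C_1(h,\sigma)$. Convexity and (20) now give $D_k-D_{k+1}\ge aD_k^{2+q}/(C_1R^{2+2q})$. By Lemma 2.1(b), $D_{k+1}\le(C_1/(ak))^cR^2$.

(b) Apply Lemma 2.3 with $K=0$, $\tau=hc$ and $\tau_k=h_kc$. By (8) and (9),

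$$\|s_k+h_kg_k\|^2\le h_k^2(c^2-2c^2+1)\|g_k\|^2=\sigma^2h_k^2\|g_k\|^2.$$

The lower bound follows from (10), after replacing $f$ by $t^2f(\cdot/t)$ and $x_k$ by $tx_k$ with $t=R/\|x_1\|$. The statement on the dimension follows from Remark 2. ∎

*Remark 3.* Summing (20) over the indices $k+1,\dots,2k$ gives $\min_{j\le2k}\|g_j\|=\mathcal O(k^{-(1+c)/2})$. By (10), this order is attained. Thus the dimension-free complexity of reaching $\|g_k\|\le\epsilon$ has exact order $\epsilon^{-2/(1+c)}$.

We turn to Algorithm 1. Under A2 and A3, define

$$\kappa_*=\frac{\kappa_c}{\kappa_s}\min\left\{1,\frac1{(1+\kappa_H)\bar\delta^\alpha}\right\}\in(0,1).$$

The count of unsuccessful iterations in the next proof follows [10].

**Theorem 3.3.** *Let $\beta=1$.*

*(a) Under A1–A3, Algorithm 1 reaches $D_k\le\epsilon\in(0,1]$ within $\mathcal O(\epsilon^{-1/(\eta_1\kappa_*)})$ iterations. The constant depends only on $L$, $R$, $\kappa_H$, $\bar\delta$ and the scalar parameters in Step 0.*

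*(b) Let $\delta_1=\bar\delta$ and $\kappa_m\ge\frac12+1/(\kappa_s\bar\delta^\alpha)$. There is a run of Algorithm 1 on $\ell^2$, satisfying A1–A3 with $L=1$, that needs $\Omega(\epsilon^{-1/(\eta_2\kappa_*)})$ iterations.*

*In particular, the exponent in (a) is sharp when $\eta_1=\eta_2$.*

*Proof.* (a) By (4), A2, A3 and (3),

$$m_k(x_k)-m_k(x_k+s_k)\ge\kappa_*\kappa_s\delta_k^\alpha\|g_k\|^2\ge\kappa_*\|g_k\|\|s_k\|. \tag{21}$$

With (2) and (3), this gives $1-\rho_k\le\kappa_m\kappa_s\delta_k^\alpha/\kappa_*$. So iteration $k$ is very successful whenever $\delta_k\le\delta_*$, where $\delta_*^\alpha=(1-\eta_2)\kappa_*/(\kappa_m\kappa_s)$. Rule (5) then implies

$$\delta_k\ge\underline\delta:=\min\{\delta_1,\gamma_1\delta_*\}\qquad\text{for all }k.$$

By (21), the successful steps satisfy B2, and hence B1, with $b=c=\eta_1\kappa_*$. Since $D_k-D_{k+1}\le\|g_k\|\|s_k\|$, they also satisfy B3 with $\tau_-=b\kappa_s\underline\delta^\alpha$ and $\tau_+=\kappa_s\bar\delta^\alpha$.

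Suppose that the error still exceeds $\epsilon$ after $S$ successful and $U$ unsuccessful iterations. Theorem 2.2 gives $S=\mathcal O(\epsilon^{-1/b})$. From $\underline\delta\le\delta_1\gamma_4^S\gamma_2^U$ we get $U=\mathcal O(S+1)$.

(b) Apply Lemma 2.3 with $c=\eta_2\kappa_*$, $\tau_k=\tau=\kappa_s\bar\delta^\alpha$ and $K=1$. Take $\delta_k=\bar\delta$ and $H_k=\kappa_HI$. Then (3) holds, and the right-hand side of (4) equals $\kappa_*\tau\|g_k\|^2$. Let

$$m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+b_k\|s\|^2,$$

with $b_k$ chosen to give equality in (4). Then $b_k\ge-1/\tau$, so (2) holds. By (9) and (14), the actual decrease is at least $c\tau\|g_k\|^2$. Thus $\rho_k\ge\eta_2$, and (5) allows $\delta_{k+1}=\bar\delta$. The bound follows from (10). ∎

*Remark 4.* The exponent exceeds one even for uniformly positive definite quadratic models that are minimized exactly. Take the unscaled example of Theorem 3.2(b) with $L=\mu=1$, and use its matrices $H_k$ as model Hessians. These models majorize $f$, so $\rho_k\ge1$. Also $\|s_k\|\le\|g_k\|\le\Delta_k$ if $\delta_1\ge1$. For any $\alpha$ and $\beta$, this trust-region method therefore needs $\Omega(\epsilon^{-(1+\kappa)/(2\sqrt\kappa)})$ iterations.

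## 4. Worst-case complexity analysis: Cases without a bound

We now show that neither $\beta=1$ nor A3 can be dropped from Theorem 3.3(a). By the *Newton instance* of Algorithm 1 we mean the following choices: $H_k=\nabla^2f(x_k)$, the model $m_k$ is the second-order Taylor polynomial, and $s_k$ minimizes it over $\|s\|\le\Delta_k$. For $f\in C^2$ satisfying A1, condition A2 holds, and so do (2)–(4) with $\kappa_m=L/2$, $\kappa_s=1$ and $\kappa_c=1/2$.

Both examples build on functions like $\xi^2/\zeta$, the classical source of stationary sequences that are not minimizing (cf. [1,18]). The task is to make such a sequence an actual run of the algorithm. Failures of a different kind are given by Jarre and Toint [11] for Newton's method with line searches, and by Bolte and Pauwels [2] for the convergence of iterates on coercive problems.

Throughout this section, $\psi$ is a smooth radial probability density on $\mathbb R^2$ that is positive exactly on the open unit disc. If $F$ is convex and Lipschitz continuous, then $F*\psi$ is convex and smooth, and each of its derivatives of positive order is bounded.

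**Theorem 4.1.** *Let $\beta<1$, and let $\alpha$, $\delta_1$, the $\gamma_i$ and the $\eta_i$ be as in Step 0. There are $f\in C^\infty(\mathbb R^2)$, satisfying A1 and having bounded gradient, and a point $x_1$ with the following property. In the Newton instance of Algorithm 1, with any choices in (5), every iteration is very successful and $g_k\to0$, but $D_k\to1$.*

*Proof.* Let $\beta'=\max\{\beta,2/3\}$. Choose an integer $r\ge2$ such that $q=r/(r-1)$ satisfies $q+\beta'<2$. Then choose $\gamma$ with $1/2<\gamma<1/(q+\beta')$, and put $\nu=2\gamma-1\in(0,\gamma)$. Define

$$F(\xi,\zeta)=\max_{0\le t\le1}\left\{rt^{r-1}\xi-(r-1)t^r\zeta\right\},\qquad f_0=F*\psi.$$

The function $F$ is convex, Lipschitz continuous and non-negative. It vanishes for $\xi\le0\le\zeta$, so $f_0$ attains its minimum $0$ at $x_*=(-1,1)$. For $0<\xi<\zeta$ we have $F=\xi^r/\zeta^{r-1}$.

For large $k$, let

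$$x_k=(\xi_k,\zeta_k)=\big(k^\gamma(1+k^{-\nu})^{1/r},\;k^{q\gamma}\big),\qquad s_k=x_{k+1}-x_k,\qquad g_k=\nabla f_0(x_k).$$

Then $F(x_k)=1+k^{-\nu}$. On the unit disc about $x_k$, the function $F$ and its two partial derivatives vary by factors $1+\mathcal O(k^{-\gamma})$. Hence $f_0(x_k)\to1$ and

$$g_k=F(x_k)\left(\frac r{\xi_k}\big(1+\mathcal O(k^{-\gamma})\big),\;-\frac{r-1}{\zeta_k}\big(1+\mathcal O(k^{-\gamma})\big)\right).$$

At each point $x$ of that disc, the kernel of $\nabla^2F(x)$ is the line spanned by $x$. These lines are not all equal, so $\nabla^2f_0(x_k)$ is positive definite.

For $j\in\{k,k+1\}$ we have

$$\frac{\xi_{k+1}-\xi_k}{\xi_j}=\log\frac{\xi_{k+1}}{\xi_k}+\mathcal O(k^{-2})=\mathcal O(k^{-1}),$$

and likewise for $\zeta$. Therefore

$$\langle g_j,s_k\rangle=F(x_j)\log\frac{F(x_{k+1})}{F(x_k)}+\mathcal O(k^{-1-\gamma})\sim-\nu k^{-2\gamma}.$$

Put $d_k=-\langle g_k,s_k\rangle$. By convexity, $f_0(x_k)-f_0(x_{k+1})$ lies between $-\langle g_{k+1},s_k\rangle$ and $d_k$. We have thus shown that

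$$\begin{gathered}f_0(x_k)-f_0(x_{k+1})\sim d_k\sim\nu k^{-2\gamma},\qquad\|g_k\|\sim rk^{-\gamma},\\ \|s_k\|=\mathcal O(k^{q\gamma-1})=o(\|g_k\|^{\beta'}).\end{gathered} \tag{22}$$

For large $k$, the matrices

$$H_k=\frac{g_kg_k^{\mathrm T}}{d_k}+I-\frac{s_ks_k^{\mathrm T}}{\|s_k\|^2} \tag{23}$$

are positive definite and uniformly bounded, and $H_ks_k=-g_k$.

It remains to make $H_k$ the Hessian at $x_k$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. With $E_k=H_k-\nabla^2f_0(x_k)$ and small $\varepsilon_k\in(0,1)$, let

$$\chi_k(y)=\chi\big(\varepsilon_k\log(\|y\|/\varepsilon_k)\big),\qquad\chi_k(0)=1,\qquad e_k(y)=\tfrac12\chi_k(y)\,y^{\mathrm T}E_ky.$$

The function $e_k$ is smooth and supported in $\|y\|<\varepsilon_k$. Both $\|y\|\|\nabla\chi_k(y)\|$ and $\|y\|^2\|\nabla^2\chi_k(y)\|$ are $\mathcal O(\varepsilon_k)$. Hence, for $\|y\|\le\varepsilon_k$,

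$$\nabla^2f_0(x_k+y)+\nabla^2e_k(y)=\chi_k(y)H_k+(1-\chi_k(y))\nabla^2f_0(x_k)+\mathcal O(\varepsilon_k).$$

Choose $\varepsilon_k$ so small that this matrix is positive definite and that the discs of radius $\varepsilon_k$ about the $x_k$ are disjoint and avoid $x_*$.

Then $f=f_0+\sum_ke_k(\cdot-x_k)$ is smooth and convex, has bounded gradient and Hessian, and attains its minimum $0$ at $x_*$. At $x_k$ it has value $f_0(x_k)$, gradient $g_k$ and Hessian $H_k$.

The Newton step at $x_k$ is $s_k$, with predicted decrease $d_k/2$. By (22), the corresponding ratio tends to $2$, and $\|s_k\|<\delta_1^\alpha\|g_k\|^\beta$ for large $k$. Start the algorithm sufficiently far along the sequence. By induction every iteration is very successful, the parameter $\delta$ never falls below its initial value, and the algorithm follows the sequence. ∎

*Remark 5.* The construction also applies to cubic regularization with exact Hessians and a constant weight $\lambda>0$, that is, with the term $\lambda\|s\|^3/3$ in the model. In (23), replace $g_k$ by $g_k+\lambda\|s_k\|s_k$ and $d_k$ by $d_k-\lambda\|s_k\|^3$. Since $\beta'\ge2/3$, both changes are of lower order. Then $s_k$ is the global minimizer of the cubic model, and the ratio again tends to $2$. Here, as in Theorem 4.1, the Hessian of $f$ is bounded but is not claimed to be Lipschitz continuous.

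Without A3, failure occurs for every $\beta$, even when derivatives of all orders are bounded.

**Theorem 4.2.** *Let $\beta\in[0,1]$, and let $\alpha$, $\delta_1$, the $\gamma_i$ and the $\eta_i$ be as in Step 0. Suppose that $\delta_{k+1}=\gamma_4\delta_k$ after every very successful iteration. There are $f\in C^\infty(\mathbb R^2)$, satisfying A1 and with each derivative of positive order bounded, and a point $x_1$ such that the Newton instance of Algorithm 1 has $\rho_k=1$ and $D_k>1/2$ for all $k$.*

*Proof.* We index the points by $k\ge k_0$, with $k_0$ large. Put

$$p_k=k^3,\qquad x_k=(p_k,p_k^2),\qquad g_k=(2/p_k,-1/p_k^2),\qquad s_k=x_{k+1}-x_k.$$

Then $\langle g_k,x_k\rangle=1$ and $\langle g_k,x_j-x_k\rangle=-d_{kj}$, where $d_{kj}=(p_j/p_k-1)^2$. Let $d_k=d_{k,k+1}\sim9k^{-2}$ and $\phi_k=\frac12\sum_{i\ge k}d_i=\mathcal O(1/k)$. For $j\ne k$,

$$d_{kj}\ge(1+\min\{j,k\})^{-2},\qquad\phi_k-\phi_j\le\tfrac12d_{kj}. \tag{24}$$

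The first inequality follows from $p_k=k^3$. The second is trivial for $j<k$. For $j>k$ it follows from

$$\sum_{i=k}^{j-1}\sqrt{d_i}\le\prod_{i=k}^{j-1}(1+\sqrt{d_i})-1=\sqrt{d_{kj}}.$$

For a unit vector $e$, the function $|\langle e,\cdot\rangle|*\psi$ has at the origin a value $c_0\in(0,1)$, zero gradient, and Hessian $c_2ee^{\mathrm T}$ with $c_2>0$. Neither constant depends on $e$. Let $n_k$ be a unit vector orthogonal to $s_k$, and define the convex functions

$$\begin{aligned}\ell_k(x)={}&\phi_k+\langle g_k,x-x_k\rangle+A_k\big(|\langle g_k,x-x_k\rangle|-c_0\|g_k\|\big)\\&+B_k\big(|\langle n_k,x-x_k\rangle|-c_0\big).\end{aligned}$$

Here $A_k=\|g_k\|/(c_2d_k)=\mathcal O(1/k)$, and $B_k>0$ is chosen so that

$$B_k(\|x_k\|+2)\le1/k,\qquad B_k(\|x_j-x_k\|+2)\le d_{kj}/k\quad\text{for all }j\ne k.$$

This is possible because, for fixed $k$, both $\|x_j-x_k\|$ and $d_{kj}$ have order $p_j^2$ as $j\to\infty$.

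Let $F=\max\{-\frac12,\sup_k\ell_k\}$. On the unit disc about the origin, $\ell_k=-1+\mathcal O(1/k)$, so $F=-\frac12$ there. The $\ell_k$ are uniformly Lipschitz continuous, so $F$ is finite, convex and Lipschitz continuous. On the unit disc about $x_j$ we have, uniformly in $j$ and $k\ne j$,

$$\ell_j=\phi_j+\mathcal O(j^{-3}),\qquad\ell_k=\phi_k-d_{kj}\big(1+\mathcal O(1/k)\big)+\mathcal O(k^{-3}).$$

By (24), $F=\ell_j$ on that disc when $k_0$ is large.

It follows that $f=F*\psi$ attains its minimum $-\frac12$ at the origin, and that

$$f(x_k)=\phi_k>0,\qquad\nabla f(x_k)=g_k,\qquad\nabla^2f(x_k)=\frac{g_kg_k^{\mathrm T}}{d_k}+c_2B_kn_kn_k^{\mathrm T}\succ0.$$

The Newton step at $x_k$ is therefore $s_k$. Its predicted and actual decreases both equal $d_k/2$.

Finally, replace $f$ by $f(\Lambda\,\cdot)$ with $\Lambda\ge1$. This divides the points and the Newton steps by $\Lambda$, multiplies the gradients by $\Lambda$, and preserves the function values and the ratios. The quotient $\|s_k\|/\|g_k\|^\beta$ grows polynomially, whereas $\delta_k^\alpha$ grows geometrically along very successful iterations. For large $\Lambda$, every Newton step thus lies inside its trust region, and the algorithm follows the sequence. ∎

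Table 1 collects the results.

**Table 1.** Dimension-free worst-case number of iterations to reach $D_k\le\epsilon$ under A1.

| Method | Order | Theorems |
|---|---|---|
| Angle $\theta$, Armijo constant $\eta$, B3 | $\epsilon^{-1-(\sec\theta-1)/\eta}$ | 2.2, 2.4 |
| Variable metric (15), $\mu>L/2$ | $\epsilon^{-(1+\kappa)/(2\sqrt\kappa)}$ | 3.2 |
| Relative errors (16), $hL(1+\sigma)<2$ | $\epsilon^{-1/\sqrt{1-\sigma^2}}$ | 3.2 |
| Algorithm 1, A2–A3, $\beta=1$, $\eta_1=\eta_2$ | $\epsilon^{-1/(\eta_1\kappa_*)}$ | 3.3 |
| Algorithm 1, A2–A3, $\beta<1$ | no bound | 4.1 |
| Algorithm 1, A2 without A3, any $\beta$ | no bound | 4.2 |

## 5. Conclusion

The familiar $\mathcal O(\epsilon^{-1})$ bound for descent methods on convex problems depends on controlling the distance from the iterates to the solution set. When only the initial distance is given, any fixed freedom in the search direction increases the dimension-free exponent. We have computed this exponent for descent sequences satisfying B1–B3, for variable metric iterations and for gradients with relative errors. For NSC algorithms of trust-region type satisfying A2 and A3, the power $\beta=1$ used by Fan and Yuan is the only one that guarantees convergence to the minimum value.

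Our lower bounds on exponents need a dimension that grows with the number of iterations, whereas the failures in Section 4 occur in the plane. Two questions are not settled here. One is the exact exponent in Theorem 3.3 when $\eta_1<\eta_2$. The other is whether the trust-region Newton method can fail when the Hessian is Lipschitz continuous and the radius is also bounded.
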